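# A Short Proof of the Corrected Limiting Distributions in a Penalized Matrix Normal Mixture Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Matrix data can be clustered with a matrix normal mixture whose mean and precision matrices carry lasso penalties. Heo and Baek stated limiting distributions for the resulting estimators in fixed dimension. Their statement is false as printed, and we give a short proof of a corrected version. By completing one square, we write the rescaled error as a fixed Lipschitz function of a statistic that converges in distribution. No convergence theorem for minimizers is needed. For the M-step estimators analyzed in the original proof, this yields all three limits, with corrected constants, whenever the current precision estimates are consistent and the rescaled sample moments and penalties converge. The same argument gives the limit of the global penalized likelihood maximizer. That result assumes distinct true components with positive weights, an interior true parameter, penalties of order at most $\sqrt n$, and either bounded covariance ratios or precision penalties that are not exponentially small.

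**Keywords:** clustering; matrix normal distribution; penalized likelihood; limiting distribution; graphical lasso

## 1. Introduction

A Gaussian mixture for $p\times q$ matrices has far fewer parameters when each covariance matrix is a Kronecker product. Ref. [1] introduced such mixtures for three-way data, and Ref. [2] added a penalty on their means. Heo and Baek [3] also penalized the row and column precision matrices. Their main theorem (Theorem 1 of [3]) describes the limit of each of the three estimators as the minimizer of a random convex function.

The proof in [3] follows Ref. [4] for the lasso and Ref. [5] for Gaussian graphical models. It expands each M-step objective to second order and invokes a convergence theorem for minimizers of convex processes. Ref. [6] gives a general limit theorem for regularized M-estimators, which Ref. [7] recently applied to precision matrices. Its hypotheses include tightness of the estimator and a nonsingular Hessian, both of which need proof for a mixture.

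Other work starts from optimality conditions. Ref. [8] obtains limits through an implicit function theorem for nonsmooth generalized equations. Refs. [9,10] invert the optimality conditions to find the finite-sample law of the lasso in a linear model, and Ref. [11] studies penalized estimators through proximal maps. The inversion in [9] is the idea closest to ours.

In this paper, that inversion is combined with the classical linearization of the likelihood equation. The contributions are as follows:

1. The three limits are derived in a few lines each (Theorem 1). A subgradient of the lasso penalty is bounded, so the first-order equation gives the $\sqrt n$ rate at once. Slutsky's lemma and the continuous mapping theorem then give the limit. There is no expansion of a log-determinant, no argmin theorem and no set-valued calculus.

2. The theorem in [3] names the penalized maximum likelihood estimator, but its proof varies one matrix at a time in the M-step. We also treat the global maximizer, under the assumptions listed in the abstract (Theorem 2). The limit argument is equally short. Consistency and nonsingularity of the information, which take more space, are proved in full.

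3. We show that the printed statement cannot be proved verbatim. It omits a factor $1/2$ in the precision limits, and its variances can be wrong when there is more than one component. Section 3 gives a counterexample for each defect.

Section 2 sets out the model and the theorems, Section 3 contains the examples, and Section 4 concludes. Appendix A compares the methods of proof, and Appendices B–D contain the proofs.

## 2. Method

Throughout, $p,q,G$ are fixed, $d=pq$, and $n\to\infty$. We write $|\cdot|_1$ for the entrywise $\ell_1$ norm, $\circ$ for the entrywise product, and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product. The abbreviation w.h.p. means "with probability tending to one". Estimators are chosen measurably and are defined arbitrarily where they fail to exist.

### 2.1. Matrix Normal Mixture Model (MNMM)

Component $j$ has mean $M_j$, row covariance $U_j$ and column covariance $V_j$. Put
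$$A_j=U_j^{-1},\qquad B_j=V_j^{-1},\qquad \mu_j=\operatorname{vec}M_j,\qquad \Omega_j=B_j\otimes A_j .$$
For $\theta=(\pi_j,M_j,A_j,B_j)_{j\le G}$, with positive weights summing to one, $x=\operatorname{vec}X$ has density $g_\theta=\sum_j\pi_j\phi_j$, where $\phi_j$ is the $N(\mu_j,\Omega_j^{-1})$ density.

The observations $X_1,\dots,X_n$ are i.i.d. with density $g_0=g_{\theta_0}$. The density $g_\theta$ is unchanged by relabelling the components or by *rescaling* $(A_j,B_j)$ to $(cA_j,B_j/c)$ with $c>0$.

### 2.2. Penalized Matrix Normal Mixture Model (PMNMM)

#### 2.2.1. Penalized Log-Likelihood Function

Let $\ell_n(\theta)=\sum_i\log g_\theta(x_i)$. For tuning parameters $\lambda_1,\lambda_2,\lambda_3>0$ depending on $n$, the criterion of [3] is
$$L_p(\theta)=\ell_n(\theta)-\sum_j\big(\lambda_1|M_j|_1+\lambda_2|A_j|_1+\lambda_3|B_j|_1\big).$$
By the arithmetic–geometric mean inequality, its maximum over all rescalings of $\theta$ is $\ell_n(\theta)-P_n(\theta)$, where
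$$P_n(\theta)=\sum_j\Big(\lambda_1|M_j|_1+2\kappa\sqrt{|A_j|_1|B_j|_1}\Big),\qquad \kappa=\sqrt{\lambda_2\lambda_3}. \tag{1}$$

#### 2.2.2. The M-Step

Fix $j$. An M-step starts from weights $\tau_{ij}\ge0$ with $n_j=\sum_i\tau_{ij}>0$, and from current values $M',A',B'$ with $A',B'$ positive definite. All of these may depend on the data. With $Y_i=X_i-M'$, set
$$\bar X_j=\frac{\sum_i\tau_{ij}X_i}{n_j},\qquad S_j^U=\frac{\sum_i\tau_{ij}Y_iB'Y_i^T}{qn_j},\qquad S_j^V=\frac{\sum_i\tau_{ij}Y_i^TA'Y_i}{pn_j},$$
$$\lambda_1^*=\frac{2\lambda_1}{n_j},\qquad\lambda_2^*=\frac{2\lambda_2}{qn_j},\qquad\lambda_3^*=\frac{2\lambda_3}{pn_j}.$$
The updates are
$$\begin{aligned}
\tilde M_j&=\operatorname*{argmin}_M\ \operatorname{tr}\{B'(M-\bar X_j)^TA'(M-\bar X_j)\}+\lambda_1^*|M|_1,\\
\tilde A_j&=\operatorname*{argmin}_{A\succ0}\ -\log\det A+\operatorname{tr}(S_j^UA)+\lambda_2^*|A|_1,\\
\tilde B_j&=\operatorname*{argmin}_{B\succ0}\ -\log\det B+\operatorname{tr}(S_j^VB)+\lambda_3^*|B|_1 .
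\end{aligned}$$
When $S_j^U$ and $S_j^V$ are positive definite, these objectives are strictly convex with compact sublevel sets, so the minimizers exist and are unique.

### 2.3. Asymptotic Theory

In this section, undecorated parameters are the true ones. For matrices $K,H$ of the same size, define
$$D_K(H)=\sum_{K(l,m)\ne0}\operatorname{sign}(K(l,m))\,H(l,m)+\sum_{K(l,m)=0}|H(l,m)| .$$

**Theorem 1.** *Assume that $(A',B')\to(A_j,B_j)$ and $\sqrt n\lambda_i^*\to\lambda_{i0}\in[0,\infty)$ in probability, $i=1,2,3$, and that*
$$\sqrt n\,\big(\bar X_j-M_j,\ S_j^U-U_j,\ S_j^V-V_j\big)\xrightarrow{d}(W_1,W_2,W_3). \tag{2}$$
*Then the following limits hold jointly.*

*(1) $\sqrt n(\tilde M_j-M_j)\xrightarrow{d}\operatorname{argmin}_H F_1(H)$, where*
$$F_1(H)=\operatorname{tr}(B_jH^TA_jH)-2\operatorname{tr}(B_jH^TA_jW_1)+\lambda_{10}D_{M_j}(H).$$

*(2) $\sqrt n(\tilde A_j-U_j^{-1})\xrightarrow{d}\operatorname{argmin}_{L=L^T}F_2(L)$, where*
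$$F_2(L)=\tfrac12\operatorname{tr}(LU_jLU_j)+\operatorname{tr}(LW_2)+\lambda_{20}D_{A_j}(L).$$

*(3) $\sqrt n(\tilde B_j-V_j^{-1})\xrightarrow{d}\operatorname{argmin}_{R=R^T}F_3(R)$, where*
$$F_3(R)=\tfrac12\operatorname{tr}(RV_jRV_j)+\operatorname{tr}(RW_3)+\lambda_{30}D_{B_j}(R).$$

*If the diagonals of the precision matrices are not penalized, the same holds with $D_{A_j}$ and $D_{B_j}$ summed over $l\ne m$.*

The proof in [3] takes the convergence of the three statistics in (2) as its input and holds the other parameters at their true values. It also applies the penalty condition to $\lambda_i^*$, although the statement there is written with $\lambda_i$.

Condition (2) is easily checked when the current values are the true ones and $\tau_{ij}$ is either the true posterior probability or the indicator of component $j$. In both cases $\mathbb E[\tau_{ij}f(X_i)]=\pi_j\mathbb E_j f(X)$, where $\mathbb E_j$ is expectation under component $j$. Hence the i.i.d. triples
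$$\pi_j^{-1}\tau_{ij}\big(Y_i,\ \ Y_iB_jY_i^T/q-U_j,\ \ Y_i^TA_jY_i/p-V_j\big) \tag{3}$$
are centered, and $n_j/n\to\pi_j$. The central limit theorem gives (2), with a centered normal limit having the covariance of (3). For $G=1$, the three marginal covariances are the $\Lambda_1,\Lambda_2,\Lambda_3$ of [3].

For the global maximizer, a scale convention is needed. Call $\theta$ *normalized* if $B_j(1,1)=1$ for all $j$, and take $\theta_0$ normalized. The normalized parameters form an open subset of $\theta_0+\mathcal E$, where
$$\mathcal E=\Big\{u=(t_j,H_j,L_j,R_j)_{j\le G}:\ \textstyle\sum_jt_j=0,\ L_j=L_j^T,\ R_j=R_j^T,\ R_j(1,1)=0\Big\}.$$
Derivatives in $\theta$ are taken within $\mathcal E$. Let $\mathcal I$ be the Fisher information of $g_\theta$ at $\theta_0$, and put $r_j=(|B_j|_1/|A_j|_1)^{1/2}$.

**Theorem 2.** *Assume that the $G$ true components are distinct. Let $\Theta$ be a parameter set that contains a neighborhood of $\theta_0$ and is invariant under relabelling and rescaling. Let the tuning parameters be deterministic, with $\lambda_1/\sqrt n\to a$ and $\kappa/\sqrt n\to b$, where $a,b\in[0,\infty)$. Assume at least one of the following:*

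- *(C1) For some $\delta>0$, every point of $\Theta$ satisfies $\Omega_h\succeq\delta\Omega_j$ for all $h,j$.*
- *(C2) $n^{-1}\log\kappa\to0$.*

*Then $\mathcal I$ is positive definite, and w.h.p. $L_p$ attains its maximum on $\Theta$. Let $\hat\theta$ be obtained from any maximizer by normalizing it and choosing the labelling nearest to $\theta_0$. With $Z\sim N(0,\mathcal I)$, the error $\sqrt n(\hat\theta-\theta_0)$ converges in distribution to the minimizer over $\mathcal E$ of*
$$\tfrac12\langle u,\mathcal Iu\rangle-\langle Z,u\rangle+\sum_j\Big\{aD_{M_j}(H_j)+br_jD_{A_j}(L_j)+\frac b{r_j}D_{B_j}(R_j)\Big\}. \tag{4}$$

The space $\Psi_{d_1,d_2}$ of [2,3] requires $U_h\succeq d_1U_j$ and $V_h\succeq d_2V_j$, so its points satisfy (C1) with $\delta=d_1d_2$. Each of them is interior to the set defined by (C1) with any smaller $\delta$. The further eigenvalue-ratio condition (10) of [3] is not needed for the true value, and we do not impose it on the estimator.

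Condition (C2) allows unconstrained maximization. Some such condition is needed for $G\ge2$, since $\ell_n$ is then unbounded. The literal hypothesis $\sqrt n\lambda_i\to\lambda_{i0}$ of [3] gives $a=b=0$, and the limit is then $N(0,\mathcal I^{-1})$.

**Corollary 1.** *Under their respective assumptions, the estimators in Theorems 1 and 2 are $\sqrt n$-consistent.*

**Proof.** A sequence that converges in distribution is bounded in probability. $\square$

## 3. Examples

In Sections 3.1 and 3.2 we take $\lambda_1=\lambda_2=\lambda_3=1/n$, so every limiting penalty vanishes under either scaling. Both examples satisfy the hypotheses of [3] and of Theorem 2.

### 3.1. The Factor 1/2

The printed versions of $F_2$ and $F_3$ lack the factor $1/2$, because Appendix C of [3] expands $\log(1+x)$ with quadratic term $-x^2$.

Take $G=1$, $p=2$, $q=1$, $M=0$, $U=I_2$ and $V=1$. The product $\hat\Omega=\hat B\hat A$ does not depend on the scale convention. The score of the off-diagonal precision entry is minus the product of two independent standard normal variables. It has variance one and is uncorrelated with the other scores. Theorem 2 therefore gives $\sqrt n\,\hat\Omega(1,2)\xrightarrow{d}N(0,1)$.

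The printed parts (2) and (3) would give the limit $-W_2(1,2)/2\sim N(0,1/4)$.

### 3.2. Two Components

Take $p=q=1$ and $g_0=\frac12N(0,1)+\frac12N(0,2)$. The score of the first mean is $\tau_1(X)X$, where $\tau_1$ is the posterior probability of the first component. The corresponding diagonal entry of $\mathcal I$ satisfies
$$\mathcal I_{kk}=\mathbb E[\tau_1^2X^2]\le\mathbb E[\tau_1X^2]=\tfrac12 .$$
The limiting variance of $\sqrt n\hat M_1$ is thus $(\mathcal I^{-1})_{kk}\ge1/\mathcal I_{kk}\ge2$.

The printed part (1) gives variance $1$ or $3/2$, according to whether $\Lambda_1$ is computed under the component or under the mixture.

### 3.3. One Component

For $G=1$, the information satisfies
$$\langle u,\mathcal Iu\rangle=\operatorname{tr}(BH^TAH)+\tfrac12\operatorname{tr}\{(VR\otimes I_p+I_q\otimes UL)^2\}.$$
With $\lambda_{10}=2a$, $\lambda_{20}=2br_1/q$ and $\lambda_{30}=2b/(pr_1)$, the function (4) becomes
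$$\tfrac12F_1(H)+\tfrac q2F_2(L)+\tfrac p2F_3(R)+\tfrac12\operatorname{tr}(UL)\operatorname{tr}(VR).$$
The global maximizer then has the mean limit of Theorem 1, while the last term couples its two precision limits.

## 4. Conclusions

The corrected limits for the penalized matrix normal mixture follow from first-order equations and one completed square. Convexity of the likelihood is never used, so the same argument covers both the M-step and the global maximizer. The results concern fixed dimensions. Theorem 2 does not cover an overspecified number of components or a true value on the boundary of the set over which $L_p$ is maximized.

## Appendix A. A Comparative Overview Table

| Approach | Object approximated | Passage to the limit |
|---|---|---|
| [3–5] | Convex objective | Convergence theorem for minimizers of convex processes |
| [6,7] | General penalized loss | General M-estimation theorem, with tightness and a nonsingular Hessian assumed |
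| [8] | Generalized equation | Nonsmooth implicit function theorem |
| This paper | First-order equation | One completed square and the continuous mapping theorem |

## Appendix B. Completing the Square

Call $\gamma$ a *sign vector* of $y\in\mathbb R^N$ if $|\gamma_k|\le1$ and $\gamma_ky_k=|y_k|$ for all $k$. If $y$ locally minimizes $f(y)+\sum_kw_k|y_k|$, with $f$ differentiable and $w_k\ge0$, then one-sided differentiation in each coordinate gives
$$\nabla f(y)+w\circ\gamma=0$$
for some sign vector $\gamma$. The same holds for symmetric matrices, by moving entries $(l,m)$ and $(m,l)$ together.

Fix a subspace $E\subseteq\mathbb R^N$, a symmetric positive definite operator $J$ on $E$, a point $\beta\in\mathbb R^N$ and weights $w_k\ge0$. For $z\in\mathbb R^N$, let $T(z)$ be the unique minimizer over $v\in E$ of the strongly convex function
$$Q_z(v)=\tfrac12\langle v,Jv\rangle-\langle z,v\rangle+\sum_{\beta_k\ne0}w_k\operatorname{sign}(\beta_k)v_k+\sum_{\beta_k=0}w_k|v_k| .$$

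**Lemma 1.** *Let $\beta_n\in\beta+E$ converge to $\beta$ in probability, let $\gamma_n$ be a sign vector of $\beta_n$, and put*
$$u_n=\sqrt n(\beta_n-\beta),\qquad z_n=Ju_n+w\circ\gamma_n .$$
*Then $u_n=T(z_n)$ w.h.p., and $T$ is Lipschitz. Consequently, $z_n\xrightarrow{d}Z$ implies $u_n\xrightarrow{d}T(Z)$.*

**Proof.** W.h.p., $\gamma_{nk}=\operatorname{sign}(\beta_k)$ whenever $\beta_k\ne0$. On this event,
$$Q_{z_n}(v)+\tfrac12\langle u_n,Ju_n\rangle=\tfrac12\langle v-u_n,J(v-u_n)\rangle+\sum_{\beta_k=0}w_k\big(|v_k|-\gamma_{nk}v_k\big).$$
Every term on the right is nonnegative and vanishes at $v=u_n$. Hence $u_n=T(z_n)$.

The Lipschitz bound is the usual one for proximal maps [12]. If $c$ is the least eigenvalue of $J$, strong convexity gives $Q_z(Tz')-Q_z(Tz)\ge\frac c2\|Tz-Tz'\|^2$. Adding the same inequality with $z,z'$ exchanged gives
$$c\|Tz-Tz'\|^2\le\langle z-z',Tz-Tz'\rangle ,$$
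so $\|Tz-Tz'\|\le\|z-z'\|/c$. $\square$

## Appendix C. Proof of Theorem 1

Drop the index $j$, and write $(W_{1n},W_{2n},W_{3n})$ for the left side of (2). By (2), $S^U$ and $S^V$ are positive definite w.h.p. In each part, $\Gamma_n$ is a sign matrix of the estimator, so its entries lie in $[-1,1]$.

### Appendix C.1. The Limiting Distribution of $\tilde M_j$

The first-order equation is $2A'(\tilde M-\bar X)B'+\lambda_1^*\Gamma_n=0$. Hence $H_n=\sqrt n(\tilde M-M)=O_p(1)$, and
$$2AH_nB+\lambda_{10}\Gamma_n=2AW_{1n}B+o_p(1).$$
Lemma 1 with $JH=2AHB$ gives part (1).

### Appendix C.2. The Limiting Distribution of $\tilde A_j$

The first-order equation is $\tilde A^{-1}=S^U+\lambda_2^*\Gamma_n$. Thus
$$\sqrt n(\tilde A^{-1}-U)=W_{2n}+\lambda_{20}\Gamma_n+o_p(1)=O_p(1),$$
and in particular $U\tilde A\to I_p$ in probability. Put $L_n=\sqrt n(\tilde A-A)$. The identity $U(\tilde A-A)U=-U\tilde A(\tilde A^{-1}-U)$ yields
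$$UL_nU+\lambda_{20}\Gamma_n=-W_{2n}+o_p(1).$$
Lemma 1 on the symmetric matrices, with $JL=ULU$, gives part (2). For an unpenalized diagonal, give the diagonal entries weight zero throughout.

### Appendix C.3. The Limiting Distribution of $\tilde B_j$

Apply Appendix C.2 to $(V,S^V,\lambda_3^*)$. The three limits hold jointly because, w.h.p., the triple of errors is a fixed continuous function of $(W_{1n},W_{2n},W_{3n})+o_p(1)$. $\square$

## Appendix D. Proof of Theorem 2

### Appendix D.1. The Limiting Distribution of $\hat\theta$

Lemmas 2 and 3 below show that $\mathcal I\succ0$, that $\hat\theta$ exists w.h.p., and that $\hat\theta\to\theta_0$ in probability.

By (1), $\hat\theta$ maximizes $\ell_n-P_n$. Put $\hat r_j=(|\hat B_j|_1/|\hat A_j|_1)^{1/2}$. For all $A,B$,
$$2\sqrt{|A|_1|B|_1}\le\hat r_j|A|_1+|B|_1/\hat r_j,$$
with equality at $(\hat A_j,\hat B_j)$. So $\hat\theta$ also maximizes $n^{-1/2}\ell_n(\theta)-\sum_kw_{nk}|\theta_k|$ over normalized $\theta\in\Theta$. Here the weights on the entries of $M_j,A_j,B_j$ are
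$$n^{-1/2}\big(\lambda_1,\ \kappa\hat r_j,\ \kappa/\hat r_j\big)\xrightarrow{p}\big(a,\ br_j,\ b/r_j\big),$$
except that the fixed entry $B_j(1,1)$, like $\pi_j$, gets weight zero. Write $w$ for the limit of $w_n$.

W.h.p. $\hat\theta$ is interior, so $n^{-1/2}\nabla\ell_n(\hat\theta)=w_n\circ\gamma_n$ for a sign vector $\gamma_n$ of $\hat\theta$. With $u_n=\sqrt n(\hat\theta-\theta_0)$, this reads
$$J_nu_n+w_n\circ\gamma_n=n^{-1/2}\nabla\ell_n(\theta_0),\qquad J_n=-\frac1n\int_0^1\nabla^2\ell_n\big(\theta_0+t(\hat\theta-\theta_0)\big)\,dt. \tag{A1}$$

For $f_j=\log(\pi_j\phi_j)$ and $\tau_j=\pi_j\phi_j/g_\theta\in[0,1]$, we have
$$\nabla^2\log g_\theta=\sum_j\tau_j\big(\nabla^2f_j+\nabla f_j\nabla f_j^T\big)-\Big(\sum_j\tau_j\nabla f_j\Big)\Big(\sum_j\tau_j\nabla f_j\Big)^T .$$
Each $f_j$ is quadratic in $x$. Near $\theta_0$, this Hessian is therefore continuous in $\theta$ and bounded by a constant times $1+\|x\|^4$. By dominated convergence, its expected oscillation on a ball about $\theta_0$ tends to zero with the radius. Consistency and the law of large numbers now give
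$$J_n\xrightarrow{p}-\mathbb E\nabla^2\log g_{\theta_0}=\mathcal I .$$
The last equality and $\mathbb E\nabla\log g_{\theta_0}=0$ follow by differentiating $\int g_\theta=1$, which the Gaussian tails permit.

By the central limit theorem, $n^{-1/2}\nabla\ell_n(\theta_0)\xrightarrow{d}Z$. Since $\gamma_n$ is bounded, (A1) gives $u_n=O_p(1)$, and then $\mathcal Iu_n+w\circ\gamma_n\xrightarrow{d}Z$. Lemma 1 gives (4). $\square$

### Appendix D.2. Nonsingularity of the Information

The tail comparison below is the classical identifiability argument for normal mixtures [13,14].

**Lemma 2.** *Distinct normal densities on $\mathbb R^d$ are linearly independent over the polynomials. If the true components are distinct, then $\mathcal I\succ0$.*

**Proof.** Suppose that a nonempty finite sum $\sum_k\psi_k\phi_k$ vanishes identically, where the $\psi_k$ are nonzero polynomials. By avoiding the zeros of finitely many nonzero polynomials, choose $v$ such that all $\psi_k(v)\ne0$ and the pairs $(\alpha_k,\beta_k)=(v^T\Omega_kv,\ v^T\Omega_k\mu_k)$ are distinct. On the line $x=tv$, term $k$ is a nonzero polynomial in $t$ times $\exp(-\alpha_kt^2/2+\beta_kt)$. One term dominates all the others as $t\to\infty$, a contradiction.

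If $\langle u,\mathcal Iu\rangle=0$, the derivative of $g_\theta$ at $\theta_0$ in direction $u$ vanishes identically. With $y_j=x-\mu_j$ and $\dot\Omega_j=R_j\otimes A_j+B_j\otimes L_j$, that derivative is
$$\sum_j\phi_j(x)\Big\{t_j+\pi_j\Big[\tfrac12\operatorname{tr}(\Omega_j^{-1}\dot\Omega_j)+(\operatorname{vec}H_j)^T\Omega_jy_j-\tfrac12y_j^T\dot\Omega_jy_j\Big]\Big\}.$$
Each polynomial in braces must vanish, so $\dot\Omega_j=0$, $H_j=0$ and $t_j=0$. The upper left $p\times p$ block of $\dot\Omega_j$ is $L_j$. Hence $L_j=0$, and then $R_j=0$. $\square$

### Appendix D.3. Existence and Consistency

Consistency for normal mixtures is studied under ratio constraints in [15] and under penalties in [16]. We treat both cases with an elementary form of the Hellinger covering argument for sieves (see [17]). In this subsection, undecorated parameters belong to a generic $\theta$.

**Lemma 3.** *Under the assumptions of Theorem 2, $\hat\theta$ exists w.h.p. and $\hat\theta\to\theta_0$ in probability.*

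**Proof.** Let $\mathcal K_n$ be the set of $\theta\in\Theta$ at which $\ell_n-P_n$ is at least its value at $\theta_0$. Since $P_n(\theta_0)=O(\sqrt n)$, that value is at least $-Cn$ w.h.p., for a constant $C>0$.

*Step 1: a bound on the precision matrices.* Let $s(\theta)^2$ be the largest eigenvalue among $\Omega_1,\dots,\Omega_G$, so that $g_\theta\le s^d$. Consider $\theta\in\mathcal K_n$ with $s\ge1$, and note that $C+d\log s\le(C+d)\sqrt s$.

Under (C2), use $\max_j|A_j|_1|B_j|_1=\max_j|\Omega_j|_1\ge s^2$. This gives
$$2\kappa s\le P_n(\theta)\le\ell_n(\theta)+Cn\le(C+d)n\sqrt s ,$$
so $s\le\{(C+d)n/\kappa\}^2$.

Under (C1), let $v$ be a unit eigenvector for $s^2$. Then $\Omega_h\succeq\delta s^2vv^T$ for every $h$, so
$$g_\theta(x)\le s^d\exp\Big(-\tfrac12\delta s^2\min_h\{v^T(x-\mu_h)\}^2\Big).$$
Among $x_1,\dots,x_{Gd+1}$, some $d+1$ points share a minimizing index $h$. Let $\eta$ be the smallest eigenvalue among the centered scatter matrices of all $(d+1)$-subsets of these $Gd+1$ points. It is almost surely positive and does not depend on $n$ or $\theta$. We obtain
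$$-Cn\le\ell_n(\theta)\le nd\log s-\tfrac12\delta\eta s^2 .$$
Thus $s^{3/2}\le2(C+d)n/(\delta\eta)$, which forces $s\le n$ for large $n$.

In either case, there is a deterministic $\rho=\rho_n\ge n$ with $\log\rho=o(n)$ such that w.h.p. $s\le\rho$ throughout $\mathcal K_n$.

*Step 2: convergence of the densities.* Fix $\varepsilon\in(0,1)$, and let
$$\mathcal F=\Big\{g_\theta:\ s(\theta)\le\rho,\ \int\sqrt{g_\theta g_0}\le1-\varepsilon\Big\}.$$
W.h.p. all observations lie in the ball $\|x\|\le n$. Write each component as
$$(2\pi)^{-d/2}\det\Xi\,\exp(-\|\Xi x-m\|^2/2),\qquad \Xi=\Omega^{1/2},\quad m=\Xi\mu .$$
If $\|m\|>2\rho^2$, the component is at most $\rho^de^{-\rho^4/2}$ on the ball. Otherwise $(\Xi,m)$ lies in a box of side $O(\rho^2)$. On that box, the derivatives of this expression in $(\Xi,m)$ are bounded by a polynomial in $\rho$, uniformly on the ball.

Discard components of the first kind, and round the remaining parameters and weights to a grid of mesh $\rho^{-c}$, for a large constant $c$. This divides $\mathcal F$ into $\rho^{O(1)}=e^{o(n)}$ classes. Within a class, the densities differ by at most $n^{-d-1}$ on the ball.

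Choose a member $g$ of each class, and put $\bar g=(g+n^{-d-1})\mathbf 1_{\|x\|\le n}$. This function dominates its class on the ball. By the Cauchy–Schwarz inequality, $\int\sqrt{\bar gg_0}\le1-\varepsilon+O(n^{-1/2})$. For large $n$, Markov's inequality applied to the square root of the product gives
$$\mathbb P\Big(\prod_i\frac{\bar g(x_i)}{g_0(x_i)}\ge e^{-P_n(\theta_0)}\Big)\le e^{P_n(\theta_0)/2}(1-\varepsilon/2)^n .$$
Every $\theta\in\mathcal K_n$ satisfies $\ell_n(\theta)-\ell_n(\theta_0)\ge-P_n(\theta_0)$. A union bound over the classes, together with Step 1, shows that w.h.p. $\int\sqrt{g_\theta g_0}>1-\varepsilon$ throughout $\mathcal K_n$.

*Step 3: convergence of the parameters.* Consider any deterministic sequence of parameters with $\int\sqrt{g_\theta g_0}\to1$. The mixtures then converge to $g_0$ in total variation. Pass to a subsequence on which the weights converge.

A component with positive limiting weight is eventually bounded by a constant multiple of the mixture, so it is tight. Along a further subsequence, its mean and covariance converge. Thus $g_0$ is a mixture of at most $G$ limiting normal laws, and none is degenerate because $g_0$ is a density. By Lemma 2, these are exactly the $G$ true components with their true weights.

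The normalized factors are continuous functions of $\Omega_j$: the matrix $A_j$ is its upper left block, and $B_j(l,m)$ is the trace of block $(l,m)$ divided by $\operatorname{tr}A_j$. The argument applies to every subsequence, so the whole sequence converges to $\theta_0$ after normalization and relabelling.

Finally, take any sufficiently small closed ball $\mathcal N\subset\Theta$ about $\theta_0$ in $\theta_0+\mathcal E$. By Steps 2 and 3, w.h.p. every point of $\mathcal K_n$ lies in $\mathcal N$ after normalization and relabelling. The function $\ell_n-P_n$ is invariant under these operations and continuous on $\mathcal N$. It therefore attains its maximum over $\Theta$, as does $L_p$ by (1), and $\hat\theta\in\mathcal N$. $\square$
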